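# An Exponential Lower Bound for Propagating Two-Variable Linear Constraints, and Why Theory Solvers Matter

Claude

*Autonomous unpublished manuscript*

## Abstract

A constraint answer set solver may hand its constraints to a dedicated theory solver, or it may translate them into a form that generic propagation can process. We prove an exponential limit on propagation for a very small extension of difference logic. We construct sets of $m$ rational constraints, each of the form $x\ge ax'$ or $x\ge x'+c$, for which every monotone real circuit that distinguishes infeasible subsets from feasible ones has size $2^{m^{\Omega(1)}}$. This holds although the infeasible subsets in question are single cycles, which a linear arithmetic solver refutes at once.

Two consequences follow for translations that are fixed before the active subset is known. First, a translation into answer set programming, with or without difference constraints, needs exponential size or exponentially many backtracks, provided that learnt denials other than theory lemmas are short. Second, a reformulation by monotone interval propagators of small arity needs exponential size or exponentially many propagation steps, whatever auxiliary variables it introduces. No complexity assumption is used. Unrestricted clause learning is not covered.

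## 1 Introduction

Constraint answer set programming (CASP) combines logic programs with numerical constraints. Balduccini and Lierler (2017) described the CASP system EZCSP by a transition system and compared three ways of coupling its base solver to its theory solver. They also compared encodings that assign different shares of the work to the two solvers. Their study shows how much effort a good coupling takes, and so raises a prior question: when is a dedicated theory solver needed at all?

There are two standard ways of doing without one. The constraints can be translated into rules (Drescher and Walsh 2010), or into rules and difference constraints, the language handled by DINGO (Janhunen et al. 2011). They can also be given to a generic engine that propagates bounds, with redundant variables and constraints added to speed up convergence.

Known limits on these methods concern constraints whose conflicts are combinatorially intricate, such as *all_different* (Bessiere et al. 2009) or systems of three-variable equations (Göös et al. 2019). Inequalities $x\ge ax'+c$ with $a>0$ appear to lie at the opposite extreme. They are convex, their solutions are closed under minimum and maximum, and their feasibility over the rationals is decidable in strongly polynomial time (Megiddo 1983). For $a=1$ the Bellman–Ford recurrence, which is itself a propagation scheme, decides feasibility. We show that for general $a$ no efficient scheme of this kind exists.

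The contributions of the paper are as follows.

1. We prove an exponential lower bound for monotone real circuits that detect infeasibility among a fixed set of two-variable inequalities. The gates may compute arbitrary nondecreasing functions of their real arguments. The bound holds even if only infeasible *cycles* have to be detected.
2. We deduce an exponential lower bound for the abstract EZCSP solver on every translation of these inequalities into rules and difference constraints. The translation may be global and arbitrarily expensive to compute, but it may not depend on which inequalities are active. The solver may restart, learn any theory lemma, and learn short denials by conflict analysis.
3. We deduce that, under the same independence condition, no reformulation of subexponential size by monotone interval propagators of small arity cures the slow convergence of bounds propagation on these inequalities.

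Section 2 reviews the necessary notions. Section 3 states the results and derives the consequences for solvers. Section 4 presents the hard constraint sets, and Section 5 proves the circuit lower bound. Related work is discussed in Section 6, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Two-Variable Constraints

By a *two-variable constraint* we mean an inequality $x\ge ax'+c$ with rational $a>0$ and $c$. It is a *scaling* if $c=0$ and a *difference constraint* if $a=1$. A set of constraints is *feasible* if it has a rational solution.

We view a constraint as an arc from $x'$ to $x$. The constraints along a walk compose to an inequality $x\ge Gx'+c$, and we call $G$ the *gain* and $c$ the *offset* of the walk. A *bad cycle* is a simple cycle with gain $1$ and positive offset. It is infeasible.

**Example 1.** The constraints $x_2\ge 2x_1$, $x_3\ge x_2+1$ and $x_1\ge x_3/2$ compose to $x_1\ge x_1+1/2$, so they form a bad cycle. On domains $[0,U]$, bounds propagation needs $\Omega(U)$ steps to fail. One redundant constraint excludes this particular cycle, but a set of constraints may contain exponentially many cycles.

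### 2.2 CA Programs and the Graph EZSM

We follow Balduccini and Lierler (2017). A *CA program* consists of a regular logic program, some of whose atoms stand for constraints. Its *asp-abstraction* adds a choice rule for each constraint atom. A complete and consistent set of literals is an *answer set* if its positive part is an answer set of the asp-abstraction and its constraint literals have a common solution.

A set $U$ of atoms is *unfounded* on a set $M$ of literals if the body of every rule with head in $U$ is falsified by $M$ or has a positive atom in $U$. In that case no atom of $U$ is true in an answer set extending $M$ (Lee 2005).

The graph EZSM describes a solver by the following transitions:

- *Decide*, *Backtrack* and *Fail* perform backtracking search.
- *Unit Propagate* and *Unfounded* add implied literals.
- *CP-Propagate* signals a conflict when the current constraint literals have no solution.
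- The learning rules add entailed denials, and the restart rules erase the current assignment.

The learning rules must be restricted before path length can measure cost, since an inconsistent program entails the empty denial. A path has *$r$-bounded learning* if every learnt denial is of one of two kinds:

- a *theory lemma* of any length, that is, a denial whose body consists of constraint literals with no common solution;
- a denial with at most $r$ literals whose body leads to a conflict by *Unit Propagate*, *Unfounded* and *CP-Propagate*, using the program and the denials learnt earlier.

The justification required for the second kind is the one that conflict analysis provides.

### 2.3 Monotone Real Circuits

Let $\mathcal C$ be a finite set of constraints. A *monotone real circuit* (Pudlák 1997) over $\mathcal C$ receives a subset $X\subseteq\mathcal C$ as a 0/1 vector. Every gate is an input, a constant, or a nondecreasing real function of some earlier gates, its *predecessors*. The last gate outputs $1$ (accept) or $0$ (reject). The *size* is the number of gates, and the *fan-in* is the largest number of predecessors, normally two.

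Only finitely many values occur in a circuit. It therefore suffices that each gate be nondecreasing on the tuples that occur. The values $\pm\infty$ may also be used, since an order-preserving renaming removes them.

## 3 The Limits of Propagation

The following theorem is the main result of the paper. We have not tried to optimize the constant $\varepsilon$.

**Theorem 1.** *Let $\varepsilon=1/133$. For infinitely many $m$ there is a set $\mathcal C_m$ of $m$ scalings and difference constraints, constructible in time polynomial in $m$, with the following property. Every monotone real circuit of fan-in at most $m^\varepsilon$ that accepts all bad cycles in $\mathcal C_m$ and rejects all feasible subsets of $\mathcal C_m$ has size greater than $2^{m^\varepsilon}$.*

We now state what this means for solvers. A *translation* of $\mathcal C_m$ is a CA program $\mathcal P$ such that

- its own constraints, if it has any, are difference constraints over the integers;
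- it has a regular atom for every member of $\mathcal C_m$;
- every feasible $X\subseteq\mathcal C_m$ is contained in some answer set.

Its *size* is the number of its atoms plus the total length of its rules. A *refutation* of $X$ is a path from the initial state to *Failstate* in the graph EZSM of $\mathcal P$ extended by the denials $\leftarrow \mathit{not}\ \varphi$ for $\varphi\in X$.

**Theorem 2.** *Let $\mathcal P$ be a translation of $\mathcal C_m$ of size $s$. If every bad cycle in $\mathcal C_m$ has a refutation with $r$-bounded learning and at most $\beta$ applications of Backtrack, then*
$$\big(r+\log(\beta+2)\big)\log s=\Omega(m^\varepsilon).$$

For comparison, suppose that the members of $\mathcal C_m$ are kept as constraint atoms and given to a solver for rational linear arithmetic. Then *Unit Propagate*, one application of *CP-Propagate*, and *Fail* refute every bad cycle, with no decisions and no learning.

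A *reformulation* of $\mathcal C_m$ consists of real variables with initial closed intervals and a set of propagators. Among the variables is a *switch* with interval $[0,1]$ for each member of $\mathcal C_m$. A *propagator* maps the box formed by the intervals of its variables to a sub-box or to failure, and is monotone with respect to inclusion. It may be nonlinear, and it may round to integers. To *activate* $X$ is to raise the lower bounds of its switches to $1$. We require that no sequence of propagator applications fails when a feasible set is activated.

**Theorem 3.** *Consider a reformulation of $\mathcal C_m$ with $s$ propagators, each on at most $m^\varepsilon/2$ variables. Suppose that, whenever a bad cycle is activated, some sequence of at most $T$ propagator applications fails. Then $sT\ge 2^{\Omega(m^\varepsilon)}$.*

The sets $\mathcal C_m$ use many different coefficients. The next proposition shows that this cannot be avoided in Theorem 1.

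**Proposition 1.** *If $m$ two-variable constraints use $r$ distinct coefficients $a$, then infeasibility of their subsets is decided by a monotone real circuit of fan-in two and size $m^{O(r)}$.*

In the remainder of this section we prove Theorems 2 and 3, assuming Theorem 1, and then Proposition 1.

*Proof of Theorem 2.* For a set $\Delta$ of clauses and a set $M$ of literals, let $\mathrm{Cl}_\Delta(M)$ be the least set of literals that contains $M$ and is closed under these operations:

1. unit propagation on $\Delta$ and on the clauses of the asp-abstraction;
2. adding the negations of the atoms of an unfounded set;
3. adding a constraint literal whose complement is infeasible together with the present constraint literals;
4. adding all literals, once the set contains complementary literals, falsifies a clause, or has infeasible constraint literals.

In the last case we call the closure *inconsistent*. If an answer set contains $M$ and satisfies $\Delta$, then it contains $\mathrm{Cl}_\Delta(M)$.

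Represent $M$ and $\Delta$ by indicators of literals and of candidate clauses. Then the closure is computed by a monotone real circuit of fan-in two whose size is polynomial in $s$ and in the number of candidate clauses. Indeed, the greatest unfounded set is reached by iterating a monotone operator, starting from the set of all atoms. Infeasibility of difference constraints is tested by the Bellman–Ford recurrence with gates $\max$ and $+$.

Put $\rho=\max(r,\lceil\log_2(\beta+2)\rceil)$. Given $X$, start with $\Delta=\emptyset$. Repeatedly add the clause $\bigvee_{l\in D}\bar l$ for every set $D$ of at most $\rho$ literals such that $\mathrm{Cl}_\Delta(X\cup D)$ is inconsistent. Write $\mathrm{Cl}$ for closure under the final $\Delta$, and accept if $\mathrm{Cl}(X)$ is inconsistent. This is a monotone real circuit of size $s^{O(\rho)}$. It rejects every feasible $X$, because an answer set containing $X$ satisfies all added clauses.

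Suppose that $X$ has a refutation as in the statement. By induction, each short learnt denial belongs to the final $\Delta$, while propagation on theory lemmas is subsumed by operations 3 and 4. After its last restart, the path traverses a binary tree with at most $\beta+1$ leaves. Sibling edges carry complementary literals. The literals on any branch, together with $X$, have an inconsistent closure.

We claim the following. Let a node have at most $2^j$ leaves below it, let $|D|+j\le\rho$, and let $\mathrm{Cl}(X\cup D)$ contain the literals leading to the node. Then $\mathrm{Cl}(X\cup D)$ is inconsistent.

For a leaf this is clear. Otherwise let $l$ lead to the child with fewer leaves. Induction on the subtree, applied with $D\cup\{l\}$ and $j-1$, shows that the clause excluding $D\cup\{l\}$ belongs to $\Delta$. Hence $\bar l\in\mathrm{Cl}(X\cup D)$, and induction applies to the other child with $D$ and $j$.

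At the root, with $D=\emptyset$, the claim shows that the circuit accepts $X$. Theorem 1 now gives $s^{O(\rho)}>2^{m^\varepsilon}$. ∎

*Proof of Theorem 3.* Represent an interval by its lower bound and its negated upper bound, and represent failure by $+\infty$ in both places. One application of a propagator is then computed by at most $m^\varepsilon$ nondecreasing gates of fan-in at most $m^\varepsilon$.

Apply all propagators in a fixed order, $T$ times over. Propagators are contracting and monotone, so the box after $j$ such rounds is contained in the box after any $j$ single applications. The resulting circuit therefore detects failure on every bad cycle and on no feasible set. Its size is $O(m+m^\varepsilon sT)$, and Theorem 1 applies. ∎

*Proof of Proposition 1.* We use the loop criterion of Shostak (1981). A set is infeasible if and only if it contains a bad cycle or the following configuration:

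- simple cycles through $u$ and through $v$, with gains $G_1<1<G_2$ and offsets $c_1,c_2$;
- a possibly empty simple path from $u$ to $v$, with gain $G$ and offset $c$, such that
$$Gc_1/(1-G_1)+c+c_2/(G_2-1)>0.$$

Walks of length at most $m$ have at most $(m+1)^r$ different gains. For each pair of endpoints, each length and each gain, a monotone recurrence on the length computes the largest offset. Both tests of the criterion are nondecreasing in the offsets, and both are sound for arbitrary walks. ∎

## 4 The Hard Constraint Sets

Let $w$ be a sufficiently large even integer, and put
$$p=4w^2,\quad t=w^2,\quad R=w^7,\quad J=wR,\quad b=w^{21},\quad d=Jb,\quad \tau=2^{-w^{13}},$$
$$n=p\big((p-1)d+2\big),\quad N=320nt,$$
$$E=2^{w+1},\quad Z=2En,\quad Y=2Zp^24^d,\quad Q=2Y.$$
We write $[N]=\{1,\dots,N\}$, and $\mathbf 1[\cdot]$ for the indicator of a condition.

### 4.1 The Ring

Consider a ring with *nodes* $0,\dots,n-1$, in which edge $v$ leads from node $v$ to node $v+1$ modulo $n$. Divide the nodes, with their outgoing edges, into $p$ consecutive *segments* of equal length. Let $v_i$ be the first node of segment $i$. We call edge $v_i$ the *cut edge* of that segment.

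A *gain pattern* $\theta$ consists of a string $\theta_{ij}=\theta_{ji}\in\{0,1\}^d$ for each pair of distinct segments. It gives every edge $v$ a gain $a_v$. The first and last edges of a segment have gain $1$. The other edges of segment $i$ are indexed by pairs $(j,r)$ with $j\ne i$ and $1\le r\le d$. Edge $(j,r)$ has gain
$$(1+4^{-r}p^{-2})^{\pm\theta_{ij}(r)},$$
with the plus sign if $i<j$ and the minus sign otherwise.

Let $\Gamma_v=a_0\cdots a_{v-1}$. Then $\Gamma_0=\Gamma_n=1$ and $1\le\Gamma_v\le e^{1/6}<1.2$. For a string $\eta\in\{0,1\}^d$, put
$$\rho(\eta)=\prod_{r=1}^d(1+4^{-r}p^{-2})^{\eta(r)}.$$
Consider a node $v$ outside segments $i$ and $j$. If its segment is numbered strictly between $i$ and $j$, then $\Gamma_v$ is $\rho(\theta_{ij})$ times a factor independent of $\theta_{ij}$. Otherwise $\Gamma_v$ does not depend on $\theta_{ij}$.

If $\eta$ and $\eta'$ first differ at position $r$, then taking logarithms and summing a geometric series gives
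$$\tfrac12\,4^{-r}p^{-2}\le|\rho(\eta)-\rho(\eta')|\le 1.6\cdot4^{-r}p^{-2}.\tag{1}$$

### 4.2 The Constraints

There is a variable $x_{v,\kappa}$ for each node $v$ and each $\kappa\in[N]$. Let $H=\lceil\log_2(8Q)\rceil$. We create one *chain* for each edge $v$, each pair $\kappa,\kappa'\in[N]$, each of the at most two possible gains $a$ of that edge, and each residue modulo $3$. The chain has fresh variables $q_0,\dots,q_H$ and the constraints
$$q_0\ge a\,x_{v,\kappa},\qquad q_r\ge q_{r-1}+\delta\,2^{r-1}E,\qquad x_{v+1,\kappa'}\ge q_H,$$
where $1\le r\le H$ and $\delta\in\{-1,0,1\}$.

The set $\mathcal C_m$ consists of the constraints of all chains. Thus $m=\Theta(nN^2d)=\Theta(w^{132})$, and $m^\varepsilon\le w-3$.

For an integer $c$ with $|c|<2^H$, let $\mathrm{Path}(v,\kappa,\kappa',a,c)$ be the following path through the chain with residue $c\bmod 3$: its digits $\delta$ are the binary digits of $|c|$, multiplied by the sign of $c$. It composes to $x_{v+1,\kappa'}\ge a\,x_{v,\kappa}+cE$.

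### 4.3 Rows and Tables

A *row* is a triple $\alpha=(\theta,\kappa,f)$ consisting of a gain pattern, pointers $\kappa_v\in[N]$, and numbers $f_v\in\{0,\dots,Q-1\}$. Its set $X_\alpha$ is the union over all edges $v$ of $\mathrm{Path}(v,\kappa_v,\kappa_{v+1},a_v,c_v)$, where
$$c_v=\lfloor F_v/E\rfloor-1,\qquad F_v=f_{v+1}-a_vf_v+Z\cdot\mathbf 1[v=n-1].$$

A *table* $T$ assigns a number $T(v,\kappa)\in\{0,\dots,2Q-1\}$ to each variable $x_{v,\kappa}$. Its set $X_T$ is the union of all $\mathrm{Path}(v,\kappa,\kappa',a,c)$ such that
$$0\le T(v+1,\kappa')-a\,T(v,\kappa)-cE<3E.$$

For a real number $y\in[Z,Z+Y]$ and a segment $i$, define the *displacement*
$$h^i_v(\theta)=\Gamma_v\big(y-Z\cdot\mathbf 1[v>v_i]\big)\in[0,Q].$$
The dependence on $y$ is left implicit.

**Lemma 1.**

(a) *Every $X_\alpha$ is a bad cycle.*

(b) *Every $X_T$ is feasible.*

(c) *If $|T(v,\kappa_v)-f_v-h^i_v(\theta)|\le E/3$ for all nodes $v$, then $X_\alpha\setminus X_T$ is contained in the path that $\alpha$ uses for the cut edge $v_i$.*

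*Proof.* (a) The gain is $\Gamma_n=1$, and the offset is $\sum_vc_vE/\Gamma_{v+1}$. We have $c_vE>F_v-2E$, and the terms involving $f$ telescope. So the offset exceeds $Z-2En=0$.

(b) The set $X_T$ contains exactly one path in each chain. Put $x_{v,\kappa}=T(v,\kappa)$, and satisfy all constraints of each path except the last with equality. The last one then holds as well.

(c) For $v\ne v_i$ we have $h^i_{v+1}-a_vh^i_v=Z\cdot\mathbf 1[v=n-1]$. Hence $T(v+1,\kappa_{v+1})-a_vT(v,\kappa_v)$ differs from $F_v$ by less than $E$. Since $E\le F_v-c_vE<2E$, the path for edge $v$ belongs to $X_T$. ∎

The lower bound uses only the sets $X_\alpha$ and $X_T$. Multiplying all additive constants by a common denominator of the gains makes the solutions in (b) integral, with polynomially many bits. The lower bound therefore also holds when feasibility is understood over the integers or over the reals.

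## 5 The Lower Bound

Suppose that a monotone real circuit with $L\le2^{w-3}$ gates and fan-in at most $w$ accepts every $X_\alpha$ and rejects every $X_T$. Number its gates in topological order, and add a gate $L+1$ that copies the output. We write $\mathrm{val}_k(\alpha)$ and $\mathrm{val}_k(T)$ for the values of gate $k$. We will derive a contradiction.

### 5.1 Informal Account

If a gate is larger on a row than on a table, then so is one of its predecessors. We descend through the circuit in this way. We use pairs as in Lemma 1(c), for which all constraints of the row that are missing from the table lie on one cut edge.

At each gate only a few nodes of the ring need to be held fixed. The others can be chosen anew (Sections 5.2 and 5.3). We keep the cut away from the fixed nodes, so the descent can never end at an input.

To move the cut from segment $i$ to segment $j$, we must shift the displacement of the fixed nodes between them by about $Z$. We hide this shift by also changing $\theta_{ij}$, which adds a much larger shift proportional to $y$. The number $y$ is chosen after the circuit, so the circuit cannot compensate for it (Section 5.4).

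Such a move fails with tiny probability. The descent may be exponentially long, however, and every move biases the choices that follow. A schedule based on a binary counter keeps this bias bounded (Section 5.5).

### 5.2 Spread Distributions

A distribution on $\Sigma^V$ is *$K$-spread* if every assignment to every set $W\subseteq V$ of coordinates has probability at most $(K/|\Sigma|)^{|W|}$. Conditioning on an event of probability at least $1/2$ turns a $K$-spread distribution into a $2K$-spread one.

**Lemma 2.**

(a) *If $U\subseteq\Sigma^V$ has density at least $2^{-w}$, then at most $w$ coordinates can be fixed so that the uniform distribution on the resulting nonempty section of $U$ is $2$-spread.*

(b) *Let $|V|\le n$ and $\Omega=\{0,\dots,2Q-1\}$. Let $\mu$ be a $16$-spread distribution on $([N]\times\Omega)^V$, and let $\mathcal B$ be a set of maps $V\times[N]\to\Omega$ of density at least $2^{-t}$. Then there are $(\kappa,g)$ in the support of $\mu$ and $T\in\mathcal B$ such that $T(v,\kappa_v)=g_v$ for all $v\in V$.*

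*Proof.* (a) Let $\delta$ be the density of $U$. Take a maximal set $I$ of coordinates for which some section has density at least $2^{|I|}\delta$. Then $|I|\le w$, and maximality gives spreadness.

(b) Let $\phi$ be the density of $\mu$ relative to the uniform distribution, and let $\phi_W$ be its marginal on $W$. For each $v$ independently, split $[N]$ at random into $2t$ numbered parts of size $N'=160n$. Let $T$ be a uniformly random map. For a part number $q$, let $\zeta_q$ be the average of $\phi\big((\kappa_v,T(v,\kappa_v))_{v}\big)$ over all $\kappa$ whose coordinates lie in the parts numbered $q$. Then $\mathbb E\zeta_q=1$.

Draw two such vectors $\kappa,\kappa'$ independently. At each coordinate, the joint law of $(\kappa_v,T(v,\kappa_v))$ and $(\kappa'_v,T(v,\kappa'_v))$ is at most the law of two independent uniform elements plus $1/N'$ times the law of two equal uniform elements. Hence
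$$\mathbb E\zeta_q^2\le\sum_{W\subseteq V}N'^{-|W|}\,\mathbb E\phi_W^2\le(1+16/N')^n<9/8.$$
By Chebyshev's inequality, $\Pr[\zeta_q=0]<1/8$.

So there is a splitting for which at least $t$ of the events $\zeta_q=0$ have probability at most $1/4$. For a fixed splitting these events are independent. All of them hold with probability at most $4^{-t}<2^{-t}$, so some $T\in\mathcal B$ has some $\zeta_q>0$. ∎

### 5.3 Scores and Discarded Inputs

We process gates $1,\dots,L$ in order and discard a few rows and tables at each. Let $\mathcal R_k$ and $\mathcal T_k$ consist of those not discarded before gate $k$. Nothing in this subsection depends on $y$.

From now on $I$ denotes a set of at most $w$ nodes. A *partial row* on $I$ is a triple $(\theta,\kappa_I,f_I)$, and $\alpha|_I$ is the partial row induced by $\alpha$.

**Row scores.** Let $A_k(\theta,\kappa_I,f_I)$ be the largest $c$ for which there is a distribution such that

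- it is supported on rows of $\mathcal R_k$ that extend the partial row and satisfy $\mathrm{val}_k\ge c$;
- the pairs $(\kappa_v,f_v)$, $v\notin I$, are $2$-spread.

The score is $-\infty$ if there is no such distribution.

> **(D1)** Discard $\alpha\in\mathcal R_k$ if no $I$ satisfies $A_k(\alpha|_I)\ge\mathrm{val}_k(\alpha)$.

For every other row of $\mathcal R_k$, fix one such $I$ and call it the *core* of the row at $k$.

For a segment $j$, define $A_{k,j}$ in the same way as $A_k$, with two changes. The distribution need only be $4$-spread, and the cores of its rows at all predecessors of $k$ must avoid segment $j$.

**Planes and cells.** Call $(I,i,j)$ *admissible* if segments $i\ne j$ contain no node of $I$ and the set $I^\circ$ of nodes of $I$ in segments numbered between $i$ and $j$ is nonempty. For $u\in I^\circ$ put $\lambda_u=\Gamma_u/\rho(\theta_{ij})\in[1,1.2]$. This number does not depend on $\theta_{ij}$. Let $u_0$ be the first node of $I^\circ$, and put
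$$e_u=f_u-\lfloor\lambda_uf_{u_0}/\lambda_{u_0}\rfloor\qquad(u\in I^\circ\setminus\{u_0\}).$$

A *plane* is obtained by fixing $\kappa_I$, all strings other than $\theta_{ij}$, the numbers $f_u$ for $u\in I\setminus I^\circ$, and integers $e_u\in(-2Q,Q)$. Its *points* are the pairs $(\eta,\xi)\in\{0,1\}^d\times\{0,\dots,Q-1\}$. Such a point represents the partial row with $\theta_{ij}=\eta$ and $f_{u_0}=\xi$. Its *score* is the value of $A_{k,j}$ on that partial row, or $-\infty$ if some $f_u$ falls outside its range. Every partial row on $I$ is represented exactly once, and there are at most $3^w$ times as many points as partial rows.

Put $S_\ell=2Z\cdot4^{d-\ell b}=Yp^{-2}4^{-\ell b}$, which divides $Q$. For $1\le\ell\le J$, a *cell of depth $\ell$* in a plane is obtained by fixing the first $\ell b$ bits of $\eta$ and the number $\lfloor\xi/S_\ell\rfloor$. A point is *light* if, in one of its cells, the points with score at least its own form a fraction less than $2^{-t}$.

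> **(D2)** Discard $\alpha$ if $\alpha|_I$ is light for some admissible $(I,i,j)$.

**Table scores.** Consider all tables with $T(v,\kappa_v)=g_v$ for $v\in I$. Let $B_k(\kappa_I,g_I)$ be the least $c$ such that at least a $2^{-t}$ fraction of them belong to $\mathcal T_k$ and satisfy $\mathrm{val}_k\le c$. The score is $+\infty$ if there is no such $c$.

> **(D3)** Discard $T\in\mathcal T_k$ if $B_k(\kappa_I,g_I)>\mathrm{val}_k(T)$ for some $I$ and $\kappa_I$, where $g_v=T(v,\kappa_v)$.

Scores are defined at gate $L+1$ too, but nothing is discarded there.

**Lemma 3.** *At most a quarter of the rows and a quarter of the tables are discarded.*

*Proof.* Fix a gate and a gain pattern. Suppose that the rows discarded by (D1) had density at least $2^{-w}$. Lemma 2(a) would give a $2$-spread section of them. A row of least value in that section would then have a core, a contradiction.

In each cell, less than a $2^{-t}$ fraction of the points are light on account of that cell. So (D2) discards a fraction at most $(n+1)^wp^2J\,3^w2^{-t}\le2^{-w}$ of the rows.

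For fixed $I$, $\kappa_I$ and $g_I$, rule (D3) discards less than a $2^{-t}$ fraction of the corresponding tables. In all it discards a fraction at most $(nN+1)^w2^{-t}\le2^{-w}$. Summing over the $L\le 2^{w-3}$ gates proves the lemma. ∎

### 5.4 Moving the Cut

Fix a gate $k$, an admissible triple $(I,i,j)$, and a partial row $(\theta,\kappa_I,f_I)$. For $0\le\ell<J$, a *successor at level $\ell$* is a gain pattern $\theta'$ that agrees with $\theta$ except possibly in the bits of $\theta_{ij}$ after the first $\ell b$. It is *good* if there is $f'_I$ such that
$$A_{k,j}(\theta',\kappa_I,f'_I)\ge A_{k,j}(\theta,\kappa_I,f_I)$$
and
$$\big|f'_u+h^j_u(\theta')-f_u-h^i_u(\theta)\big|\le3\qquad\text{for all }u\in I.\tag{2}$$

Divide the levels into $w$ *windows*. Window $\omega\in\{0,\dots,w-1\}$ consists of the levels $\omega R,\dots,\omega R+R-1$. The partial row is *trapped* in a window if

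- its score $A_{k,j}$ is finite and it is not light, and
- at every level of the window, less than a $\tau^2$ fraction of the successors are good.

**Lemma 4.** *Fix $k$, an admissible $(I,i,j)$, pointers $\kappa_I$ and a window. Let $y\in[Z,Z+Y]$, $\theta$ and $f_I$ be independent and uniform. Then $(\theta,\kappa_I,f_I)$ is trapped with probability at most $3^{w+1}\tau^R$.*

*Proof.* It suffices to prove the bound $3\tau^R$ for a uniform point $(\eta,\xi)$ of a fixed plane. Write $\lambda=\lambda_{u_0}$, and regard $\xi$ as the integer part of a uniform real $s\in[0,Q)$. Put
$$\sigma=s+h^i_{u_0}(\theta)\in[0,2Q),\qquad y'=y-Z\cdot\mathbf 1[u_0>v_j],$$
$$P(\eta')=\sigma-\lambda\rho(\eta')y'.$$
For fixed $\eta$ and $y$, the variable $\sigma$ has density at most $1/Q$. The function $P$ depends only on $\sigma$ and $y$.

Let $\theta'$ be the pattern with $\theta'_{ij}=\eta'$. Then $P(\eta')=s+h^i_{u_0}(\theta)-h^j_{u_0}(\theta')$. For $u\in I^\circ$, the difference $h^i_u(\theta)-h^j_u(\theta')$ is $\lambda_u/\lambda$ times the difference at $u_0$. For $u\in I\setminus I^\circ$ it is zero. Consequently the point $(\eta',\lfloor P(\eta')\rfloor)$ satisfies (2), with rounding error at most $1.2+1$.

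For a finite threshold $c$, let $\phi^c_{\eta'}$ be the indicator of the reals $x$ such that $(\eta',\lfloor x\rfloor)$ is a point of score at least $c$. When $c$ is the score of $(\eta,\xi)$, we have shown that
$$\phi^c_{\eta'}(P(\eta'))=1\quad\text{implies that }\theta'\text{ is good.}\tag{3}$$
Let $\psi^{c,\ell}_{\eta'}(x)$ be the average of $\phi^c_{\eta'}$ over $[x-3S_\ell,x+3S_\ell]$. We write $\eta^\ell$ for the first $\ell b$ bits of $\eta$, and $\mathbb E_{\eta'\supseteq\pi}$ for the average over the extensions of a prefix $\pi$.

*Step 1: smoothing changes little.* Fix a prefix $\pi$ of length $\ell b$, and put
$$\Delta_c(\sigma,y)=\mathbb E_{\eta'\supseteq\pi}\big(\phi^c_{\eta'}-\psi^{c,\ell+1}_{\eta'}\big)(P(\eta')).$$
The same expression defines $\Delta_U$ for any set $U$ of points in place of the points of score at least $c$. It is additive in $U$.

Let $\chi_{\eta'}$ be the difference of functions that occurs in $\Delta_U$, and let $U_{\eta'}$ be the section of $U$ at $\eta'$. Then $|\chi_{\eta'}|\le1$ and $\int|\chi_{\eta'}|\le2|U_{\eta'}|$. Moreover, the integral of $\chi_{\eta'}$ over any interval has absolute value at most $3S_{\ell+1}$. This is because shifting an interval by $x$ changes the integral of an indicator by at most $|x|$.

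Expanding the square gives
$$\mathbb E_y\int\Delta_U^2\,d\sigma=\mathbb E_{\eta_1,\eta_2\supseteq\pi}\int\chi_{\eta_1}(x)\;\mathbb E_y\,\chi_{\eta_2}\big(x+\lambda(\rho(\eta_1)-\rho(\eta_2))y'\big)\,dx.$$
Given $\eta_1$, all but a $2^{-b/2}$ fraction of the strings $\eta_2$ differ from it within the $b/2$ bits following $\pi$. For these, by (1), the inner expectation averages over an interval of length at least $2^{-b}S_\ell/2$. Its absolute value is therefore at most $6\cdot2^{-b}$. Hence
$$\mathbb E_y\int\Delta_U^2\,d\sigma\le4\cdot2^{-b/2}\,\mathbb E_{\eta'\supseteq\pi}|U_{\eta'}|.$$

Now list the points of the plane by decreasing score. The dyadic intervals of this list form $\Lambda=O(d)$ partitions. Each threshold set is an initial part of the list, so it is a disjoint union of at most $\Lambda$ dyadic intervals. Apply the Cauchy–Schwarz inequality and sum the last bound over all dyadic intervals. This yields
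$$\mathbb E_y\int\max_c\Delta_c^2\,d\sigma\le4\Lambda^2Q\,2^{-b/2}.$$

Call level $\ell$ *inaccurate* if $\max_c|\Delta_c(\sigma,y)|>\tau^2$ for $\pi=\eta^\ell$. The probability that the window contains an inaccurate level is at most $4R\Lambda^22^{-b/2}\tau^{-4}\le\tau^R$.

*Step 2: ranking the prefixes.* Fix $\sigma$ and $y$. For a prefix $\pi$ of length $\ell b$ with $\ell\ge1$, let $\mathrm{rk}(\pi)$ be the largest $c$ such that
$$\mathbb E_{\eta'\supseteq\pi}\,\psi^{c,\ell}_{\eta'}(P(\eta'))\ge2^{-t}/6,$$
or $-\infty$ if there is none. Call $\eta$ *exposed* at level $\ell$ if less than a $\tau$ fraction of the extensions of $\eta^\ell$ by $b$ bits have rank at least $\mathrm{rk}(\eta^{\ell+1})$.

Exposure at level $\ell$ is determined by $\eta^{\ell+1}$. For any value of $\eta^\ell$, it holds for at most a $\tau$ fraction of the extensions. So at most a $\tau^R$ fraction of all strings are exposed throughout the window. Integrating over $\sigma\in[0,2Q)$, we see that this event has probability at most $2\tau^R$.

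*Step 3: the remaining points are not trapped.* Outside these two events, the window contains a level $\ell$ that is accurate and at which $\eta$ is not exposed. Suppose that $(\eta,\xi)$ has finite score $c$ and is not light.

For $\eta'\supseteq\eta^{\ell+1}$, inequality (1) and the bound $0\le y'\le2Y$ give
$$|P(\eta')-s|\le\lambda|\rho(\eta')-\rho(\eta)|\,y'+1.2Z\le2S_{\ell+1}.$$
The interval averaged in $\psi^{c,\ell+1}_{\eta'}(P(\eta'))$ therefore contains the interval of our point's cell of depth $\ell+1$. Since the point is not light, $\mathrm{rk}(\eta^{\ell+1})\ge c$.

As $\eta$ is not exposed at level $\ell$,
$$\mathbb E_{\eta'\supseteq\eta^\ell}\,\psi^{c,\ell+1}_{\eta'}(P(\eta'))\ge\tau2^{-t}/6\ge2\tau^2.$$
As the level is accurate, $\mathbb E_{\eta'\supseteq\eta^\ell}\,\phi^c_{\eta'}(P(\eta'))\ge\tau^2$. By (3), the point is not trapped. ∎

### 5.5 Proof of Theorem 1

**The choice of $y$.** Consider pairs $(\theta,g)$ with $g\in\{0,\dots,2Q-1\}^n$. Call such a pair *unsafe* if, for some gate, admissible triple $(I,i,j)$ and window, there is a trapped partial row $(\theta,\kappa_I,f_I)$ with
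$$|g_v-f_v-h^i_v(\theta)|\le E\qquad\text{for all }v\in I.$$
Each $f_I$ accounts for at most $(2E+1)^w=2^{O(w^2)}$ values of $g_I$. There are $2^{O(w\log w)}$ choices of gate, triple, window and pointers. By Lemma 4, a uniform pair is unsafe with probability at most $2^{O(w^2)}\tau^R\le\tau^{R-1}$ on average over $y$. Fix a value of $y$ for which this bound holds.

**Calm sets.** The *coordinates* of $(\theta,g)$ are the $b$-bit blocks of the strings $\theta_{ij}$ and the numbers $g_v$. We will assign and reassign coordinates. Each assigned coordinate carries a *stamp*, the time of its latest assignment.

For a set $W$ of assigned coordinates, let $\mathrm{st}(W)$ be the number of distinct stamps in it. Let $\mathrm{risk}(W)$ be the probability that a uniform pair is unsafe, given that it has the current values on $W$. Call $W$ *calm* if
$$\mathrm{risk}(W)\le\tau^{\,R-1-3\,\mathrm{st}(W)}.$$
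The empty set is calm. We consider only sets containing at most $w$ of the coordinates $g_v$. Their number is at most $2^{8w^{12}}(n+1)^w<8^{-w}/\tau$.

*Statement 1. Suppose that all these sets of assigned coordinates are calm, and that some coordinates receive uniformly random values with a common new stamp. Then all the sets are calm afterwards, except with probability less than $8^{-w}\tau^2$.*

Indeed, if $W$ contains a newly assigned coordinate, its expected risk is the risk of its old part, which has one stamp fewer. By Markov's inequality, $W$ fails to be calm with probability at most $\tau^3$. The union bound proves the statement.

**The schedule.** We will repeatedly replace $\theta$ by a successor. The $q$-th replacement that concerns a given string $\theta_{ij}$ uses a level $\ell$ in window $w-1-\nu(q)$, where $2^{\nu(q)}$ is the largest power of two dividing $q$. It gives a new stamp to all blocks of that string after the first $\ell$. We will always have $q\le L+1<2^w$.

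*Statement 2. At any time, each string carries at most $w+1$ stamps.*

Indeed, between two replacements in the same window there is one in a window with a smaller number, and it erases the stamp of the first. So at most one stamp survives per window, besides the initial one.

It follows that all blocks together with $w$ numbers $g_v$ carry at most $w^6$ stamps. Since $3w^6<R-1$, such a set has risk less than $1$ if it is calm.

**Positions.** A *position* consists of a gate $k$, a segment $i$, a partial row $(\theta,\kappa_I,f_I)$ and numbers $g_I$, subject to the following conditions.

- **(p1)** Segment $i$ contains no node of $I$.
- **(p2)** $A_k(\theta,\kappa_I,f_I)>B_k(\kappa_I,g_I)$.
- **(p3)** The partial row is not light at $k$ for any admissible triple with first component $I$.
- **(p4)** $|g_v-f_v-h^i_v(\theta)|\le3z+1$ for $v\in I$, where $z$ is the number of rounds completed.
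- **(p5)** All sets of coordinates of $(\theta,g_I)$ are calm.

We start at gate $L+1$ with $I=\emptyset$ and any segment. By Lemma 3, for at least half of the gain patterns, at least half of the rows with that pattern survive. By Statement 1, one of these patterns satisfies (p5). The uniform distribution on its surviving rows is $2$-spread, so its row score is $1$. The table score is $0$. Thus we have a position.

**One round.** Let a position be given at a gate $k$ that has predecessors.

*1. Choose a segment.* Take a distribution witnessing $A_k(\theta,\kappa_I,f_I)$. For each of its rows, the cores at the predecessors of $k$ meet at most $w^2$ segments. At least $p-w\ge2w^2$ segments avoid $I$. So one of them, say $j$, avoids these cores with probability at least $1/2$. Conditioning on this event shows that
$$A_{k,j}(\theta,\kappa_I,f_I)\ge A_k(\theta,\kappa_I,f_I).$$

*2. Move the cut.* If $(I,i,j)$ is not admissible, then $h^i$ and $h^j$ agree on $I$, and we change nothing.

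Otherwise consider the window prescribed by the schedule. If the partial row were trapped in it, then by (p4) every extension of $(\theta,g_I)$ would be unsafe. The risk of these coordinates would be $1$, contrary to (p5) and Statement 2. The score is finite by (p2), and the partial row is not light by (p3). Hence, at some level of the window, at least a $\tau^2$ fraction of the successors are good. By Statement 1, one of them preserves (p5). Replace $(\theta,f_I)$ by this successor and its $f'_I$, leaving $g_I$ unchanged.

In both cases we now have $A_{k,j}(\theta,\kappa_I,f_I)>B_k(\kappa_I,g_I)$. By (2), we also have $|g_v-f_v-h^j_v(\theta)|\le3z+4$ on $I$.

*3. Complete the row and the table.* Take a $4$-spread distribution witnessing $A_{k,j}(\theta,\kappa_I,f_I)$. For a row drawn from it, put $g_v=f_v+\lfloor h^j_v(\theta)\rfloor$ for $v\notin I$, with a common new stamp. The pairs $(\kappa_v,g_v)$ are $8$-spread, because the range of $g_v$ is twice that of $f_v$.

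In particular, any $w$ of the new numbers have joint density at most $8^w$ relative to the uniform distribution. By the proof of Statement 1, all the sets under consideration are calm except with probability less than $\tau^2$. Conditioning on this event leaves a $16$-spread distribution.

The tables counted in the definition of $B_k(\kappa_I,g_I)$, restricted to the nodes outside $I$, have density at least $2^{-t}$. Lemma 2(b) therefore gives a row $\alpha\in\mathcal R_k$ and a table $T\in\mathcal T_k$ such that

- $T(v,\kappa_v)=g_v$ for all nodes $v$;
- $\mathrm{val}_k(\alpha)>\mathrm{val}_k(T)$;
- the cores of $\alpha$ at the predecessors of $k$ avoid segment $j$.

Since $3z+4\le3L+4\le E/3$, Lemma 1(c) applies to $\alpha$ and $T$ with cut edge $v_j$.

*4. Descend.* By monotonicity, some predecessor $k'$ of $k$ satisfies $\mathrm{val}_{k'}(\alpha)>\mathrm{val}_{k'}(T)$. Let $I'$ be the core of $\alpha$ at $k'$. Neither $\alpha$ nor $T$ was discarded at $k'$. Hence $\alpha|_{I'}$ is not light, and
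$$A_{k'}(\alpha|_{I'})\ge\mathrm{val}_{k'}(\alpha)>\mathrm{val}_{k'}(T)\ge B_{k'}(\kappa_{I'},g_{I'}).$$
So $k'$, $j$, $\alpha|_{I'}$ and $g_{I'}$ form a position. We forget the numbers $g_v$ outside $I'$.

**The contradiction.** The gate $k'$ is not a constant, since it takes two different values. Suppose that it is the input for a constraint $\varphi$. Then $\varphi\in X_\alpha\setminus X_T$, so by Lemma 1(c) it lies in a chain of the edge $v_j$. All rows whose sets contain $\varphi$ have the same pointer $\kappa_{v_j}$. But $A_{k'}(\alpha|_{I'})\ge1$ and $v_j\notin I'$, so these rows support a distribution that is $2$-spread at $v_j$. This is impossible, as $N>2$.

Thus $k'$ has predecessors, and another round can be played. The gate number decreases in every round, so this cannot continue forever. No circuit with at most $2^{w-3}$ gates and fan-in at most $w$ therefore separates the sets $X_\alpha$ from the sets $X_T$. Since $m^\varepsilon\le w-3$, Theorem 1 follows from Lemma 1. ∎

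## 6 A Brief Account on Related Work

Bessiere et al. (2009) showed that CNF decompositions under unit propagation correspond to monotone Boolean circuits, and derived a lower bound for *all_different*. Beyersdorff and Kullmann (2013) study the extension of unit propagation by short derived clauses. Our derivation of Theorem 2 from Theorem 1 follows these ideas, together with the conversion of small search trees into narrow derivations by Ben-Sasson and Wigderson (2001). The new ingredient is Theorem 1.

General linear arithmetic was already known to be hard for monotone circuits (Göös et al. 2019; Oliveira and Pudlák 2019). To our knowledge, no superpolynomial bound has been published for rational two-variable inequalities, even for monotone Boolean circuits.

Bordeaux et al. (2011) proved that computing the fixpoint of integer bounds propagation is NP-hard, even for binary linear constraints. Theorem 3 is of a different nature. It is unconditional, it allows auxiliary variables and new propagators, and it concerns conflicts that are easy to find by other means.

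Spread distributions and gate-by-gate discarding come from the lifting theorems of Garg et al. (2018) and Lovett et al. (2022). Scores defined through spread families also appear in the work of Sheshadri (2026). These lifting theorems start from formulas that require wide refutations. A bad cycle can be refuted while considering three variables at a time, so they do not apply to it directly.

The hardness here comes from comparing a point known to one side with a line known to the other. Hatami et al. (2020) showed that such comparisons can have exponentially small discrepancy. Step 1 of Lemma 4 is an elementary form of the comparison of incidence counts at two scales, which goes back to Roth's work on the Heilbronn triangle problem (see Cohen et al. 2023). Its dyadic argument is that of the Rademacher–Menshov inequality. The ranking argument and the counter schedule allow such an average-case estimate to be used along an exponentially long descent.

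## 7 Conclusions

Difference constraints can be decided by a monotone propagation scheme of polynomial size. We have shown that adding constraints $x\ge ax'$ with arbitrary positive rational coefficients makes every such scheme exponential in the worst case, even when each conflict to be detected is a single cycle. Within the models of Theorems 2 and 3, a solver that combines inequalities algebraically thus provides something that neither a translation nor a reformulation for bounds propagation can replace.

The result is asymptotic, and its exponent is small. It concerns translations fixed before the active constraints are known. Some condition of this kind is necessary, since a translator that knows the active constraints can run the theory solver itself.

We have not proved a lower bound for solvers that learn arbitrarily long denials on an arbitrary translation. That question is closely related to monotone lower bounds for the canonical pair of resolution, which Pudlák (2019) leaves open.

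## References

Balduccini, M. and Lierler, Y. 2017. Constraint answer set solver EZCSP and why integration schemas matter. *Theory and Practice of Logic Programming* 17(4), 462–515.

Ben-Sasson, E. and Wigderson, A. 2001. Short proofs are narrow: resolution made simple. *Journal of the ACM* 48(2).

Bessiere, C., Katsirelos, G., Narodytska, N. and Walsh, T. 2009. Circuit complexity and decompositions of global constraints. In *IJCAI*. arXiv:0905.3757.

Beyersdorff, O. and Kullmann, O. 2013. Hardness measures and resolution lower bounds. arXiv:1310.7627.

Bordeaux, L., Katsirelos, G., Narodytska, N. and Vardi, M. Y. 2011. The complexity of integer bound propagation. *Journal of Artificial Intelligence Research* 40.

Cohen, A., Pohoata, C. and Zakharov, D. 2023. A new upper bound for the Heilbronn triangle problem. Preprint.

Drescher, C. and Walsh, T. 2010. A translational approach to constraint answer set solving. *Theory and Practice of Logic Programming* 10(4–6), 465–480.

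Garg, A., Göös, M., Kamath, P. and Sokolov, D. 2018. Monotone circuit lower bounds from resolution. In *STOC*.

Göös, M., Kamath, P., Robere, R. and Sokolov, D. 2019. Adventures in monotone complexity and TFNP. In *ITCS*.

Hatami, H., Hosseini, K. and Lovett, S. 2020. Sign rank vs discrepancy. In *CCC*.

Janhunen, T., Liu, G. and Niemelä, I. 2011. Tight integration of non-ground answer set programming and satisfiability modulo theories. In *Workshop on Grounding and Transformations for Theories with Variables*.

Lee, J. 2005. A model-theoretic counterpart of loop formulas. In *IJCAI*.

Lovett, S., Meka, R., Mertz, I., Pitassi, T. and Zhang, J. 2022. Lifting with sunflowers. In *ITCS*.

Megiddo, N. 1983. Towards a genuinely polynomial algorithm for linear programming. *SIAM Journal on Computing* 12(2).

Oliveira, M. de O. and Pudlák, P. 2019. Representations of monotone Boolean functions by linear programs. *ACM Transactions on Computation Theory* 11(4).

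Pudlák, P. 1997. Lower bounds for resolution and cutting plane proofs and monotone computations. *Journal of Symbolic Logic* 62(3).

Pudlák, P. 2019. The canonical pairs of bounded depth Frege systems. arXiv:1912.03013.

Sheshadri, K. 2026. Exponential lower bounds for DAG-like Lovász–Schrijver proofs with squares. arXiv:2607.23471.

Shostak, R. 1981. Deciding linear inequalities by computing loop residues. *Journal of the ACM* 28(4).
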